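# Best Subset Selection under Strong Duality: the Optimal First-Order Rate and a Margin-Free Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best subset selection is NP-hard, but it can be approached through its dual when the duality gap vanishes. Ren, Fang and Li showed that dual ascent then finds the optimal support in $\tilde O(\delta^{-2})$ iterations, where the margin $\delta$ is the distance from the dual scores to the selection threshold. We reduce this to $O(\delta^{-1/2})$, with linear convergence. We also prove a matching dimension-free lower bound for all randomized algorithms that access the design through matrix-vector products. We then remove the margin altogether. For every differentiable convex loss and fixed penalties, $O(p\log p)$ smooth ball-constrained fits give the exact dual optimum, whatever the data. For least squares this takes $\tilde O(np^2+p^4)$ arithmetic operations and decides strong duality on every design in general position. On arbitrary designs, deciding strong duality is NP-complete.

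## 1 Introduction

Sparse models are used when only a few of many candidate features are expected to matter. Given a design $X=[x_1,\dots,x_n]^\top\in\mathbb R^{n\times p}$, we study the generalized best subset selection problem

$$\min_{\beta\in\mathbb R^p}P(\beta)=\sum_{i=1}^n l_i(x_i^\top\beta)+\lambda_0\|\beta\|_0+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|^2. \tag{1}$$

The losses $l_i:\mathbb R\to\mathbb R$ are convex and differentiable, $\lambda_0,\lambda_2>0$, and $\lambda_1\ge0$.

Much of the work on certified solutions of (1) uses the Boolean, or perspective, relaxation (Pilanci et al., 2015; Dong et al., 2015). It is exact when no dual score lies on the selection threshold (Bertsimas et al., 2020), and its gap is small for low-rank designs (Askari et al., 2021). Liu et al. (2017) developed a saddle point theory and a dual ascent method for the cardinality-constrained problem.

Ren et al. (2022) carried this theory over to (1); see also Ren and Qian (2024). Their Theorem 2.1 characterizes strong duality by the existence of a saddle point, but gives no procedure for deciding whether one exists. Their Theorem 4.2 assumes a saddle point, smooth losses, unit columns and a margin $\delta>0$. It recovers the support in $\tilde O(\delta^{-2})$ iterations, and its proof reaches duality gap $\epsilon$ in $\tilde O(\delta^{-2}+\epsilon^{-2})$ iterations. The margin can be exponentially small in the input length, so this is not a polynomial-time bound.

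General convex optimization already improves on these estimates. Accelerated methods locate the dual optimum to within $\delta$ in $O(\delta^{-1})$ iterations (Chambolle and Pock, 2011). Interior point and cutting plane methods need a number of steps proportional to $\log(1/\delta)$, with a factor polynomial in the dimension. Recently, Liu et al. (2026) proved linear convergence of restarted first-order methods for perspective relaxations.

This paper makes three contributions.

1. **The optimal first-order rate.** The support is found in $O(\delta^{-1/2})$ iterations, and the dependence on $\epsilon$ is logarithmic (Theorem 4.1). With normalized smoothness $\kappa$ and normalized margin $\rho$, recovery up to a fraction $\eta$ of errors has matrix-vector complexity $\Theta(\sqrt{\kappa/\rho}\,\log(1/\eta))$ for bounded coefficients (Theorems 4.1 and 4.2).
2. **A margin-free algorithm for every loss.** Put $\theta=1+\lambda_1/(2\sqrt{\lambda_0\lambda_2})$. Under strong duality alone, $O(p\log(2p\theta))$ ball-constrained fits give the exact dual optimum and the optimal value. Under the hypotheses of Ren et al., they also give the exact minimizer of (1). The count does not depend on the margin, the accuracy, the data or the loss (Theorem 4.3).
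3. **The complexity of strong duality.** For least squares, strong duality is decided in $\tilde O(np^2+p^4)$ operations when the tied columns are linearly independent. In general the question is NP-complete (Theorems 4.3 and 2.2).

Section 2 develops the duality theory, Section 3 describes the algorithms, and Section 4 states their guarantees. Section 5 discusses limitations and related methods, and Section 6 concludes. Proofs are in the appendix.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The $j$th column of $X$ is $x_{\cdot j}$. We write $b_+=\max\{b,0\}$, $\circ$ for the entrywise product, $\mathbf 1$ for the all-ones vector, and $\triangle$ for symmetric difference. A star on a function denotes its convex conjugate.

## 2 Duality Theory

Replace $\beta$ by $\sqrt{\lambda_0/\lambda_2}\,\beta$ and divide (1) by $2\lambda_0$. After absorbing the scale into the losses, we have

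$$\lambda_0=\lambda_2=\tfrac12,\qquad \lambda_1=\theta-1 .$$

We use these units from now on. Let $\ell(v)=\sum_i l_i(v_i)$ and $f(\beta)=\ell(X\beta)$.

### 2.1 Strong Duality

The coordinate penalty and its convex envelope are

$$\varphi(b)=\tfrac12\mathbb 1\{b\ne0\}+(\theta-1)|b|+\tfrac12b^2,\qquad g(b)=\theta|b|+\tfrac12(|b|-1)_+^2 .$$

Their difference is $\frac12(1-|b|)^2$ for $0<|b|<1$, and zero elsewhere. Moreover,

$$\partial g(0)=[-\theta,\theta],\qquad \partial g(b)=\{\operatorname{sign}(b)(\theta+(|b|-1)_+)\}\quad(b\neq0). \tag{2}$$

The relaxed objective and the dual objective of Ren et al. are

$$R(\beta)=f(\beta)+\sum_j g(\beta_j),\qquad D(\alpha)=-\ell^*(\alpha)-\sum_j\varphi^*(-x_{\cdot j}^\top\alpha),$$

where $\varphi^*(t)=\frac12\big[(|t|-\theta+1)_+^2-1\big]_+$. *Strong duality* means $\min P=\max D$. When it holds, we call the minimizers of $P$ *saddle solutions*.

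The next lemma is known in substance (Pilanci et al., 2015; Bertsimas et al., 2020; Ren et al., 2022).

**Lemma 2.1.**

1. *We have $\max D=\min R$, and $D$ has a unique maximizer $\bar\alpha$. Put $\bar t=-X^\top\bar\alpha$. A vector $\beta$ minimizes $R$ if and only if $\nabla\ell(X\beta)=\bar\alpha$ and $\bar t_j\in\partial g(\beta_j)$ for all $j$.*
2. *Strong duality holds if and only if $R$ has a minimizer with no $|\beta_j|\in(0,1)$. Such minimizers are exactly the saddle solutions.*

Define the margins, the tied set and its nullity by

$$\rho_j=\min\{1,\big||\bar t_j|-\theta\big|\},\quad \rho=\min_j\rho_j,\quad T=\{j:\rho_j=0\},\quad d=|T|-\operatorname{rank}X_T .$$

If $\rho>0$, then (2) and Lemma 2.1 give strong duality and a unique saddle solution. For unit columns and no ties, $\rho=\min\{1,\delta/(2\sqrt{\lambda_0\lambda_2})\}$ in the original units, where $\delta$ is the margin of Ren et al.

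Strong duality is not automatic for the square loss, contrary to Remark 2.1 of their paper. For $n=p=1$, $X=1$ and $y=\theta+\frac12$, the only minimizer of $R$ is $\frac12$. In fact the property is hard to recognize.

**Theorem 2.2.** *Fix a rational $\theta\ge1$ and let $f(\beta)=\frac12\|y-X\beta\|^2$. Deciding strong duality is NP-complete, even for unit columns. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a minimizer of (1) on all instances that satisfy strong duality.*

### 2.2 Growth around the Dual Solution

The following inequality needs neither strong duality nor curvature of the loss.

**Theorem 2.3.** *For every minimizer $\hat\beta$ of $R$ and every $\beta\in\mathbb R^p$,*

$$P(\beta)-\max D\ \ge\ R(\beta)-\min R\ \ge\ \frac14\sum_{j}\rho_j(\beta_j-\hat\beta_j)^2 .$$

A test based on a ball around $\bar\alpha$ needs an objective error of order $\rho^2$ to identify the support. Theorem 2.3 shows that an error of order $\rho$ suffices in the primal, because the nonzero entries of a saddle solution have magnitude at least one.

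## 3 Algorithm

### 3.1 Accelerated Primal-Dual Updating

Suppose $\nabla f$ is $\kappa$-Lipschitz. For $1/\mu$-smooth losses, one can take $\kappa=\|X\|^2/(2\lambda_2\mu)$ in the original units. Algorithm 1 applies the standard restart scheme (see Necoara et al., 2019) to FISTA (Beck and Teboulle, 2009). The proximal map of $g$ is piecewise linear by (2). Each iteration therefore uses one product with $X$, one with $X^\top$, and coordinatewise operations.

> **Algorithm 1 (first-order solver).**
>
> 1. Set $\beta^0=0$ and $\tau=\lceil\sqrt{32\kappa/\rho}\rceil$.
> 2. In round $k=1,2,\dots$, obtain $\beta^k$ by $\tau$ FISTA iterations on $R$, with step $1/\kappa$, started at $\beta^{k-1}$.
> 3. After the last round, obtain $\tilde\beta$ by zeroing the entries of $\beta^k$ of magnitude at most $\frac12$. Return $\tilde\beta$ and $\tilde\alpha=\nabla\ell(X\tilde\beta)$.

Any positive lower bound on the margin may be used as $\rho$.

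### 3.2 Removing the Margin with Scaled Steps

We lift the problem to the nonnegative orthant of dimension $N=3p$. For $z=(z^+,z^-,z^0)$, define

$$Q(z)=f(z^+-z^-)+\theta\,\mathbf 1^\top(z^++z^-)+\tfrac12\|z^++z^-+z^0-\mathbf 1\|^2 .$$

Let $\operatorname{lift}(\beta)=(\beta_+,(-\beta)_+,(\mathbf 1-|\beta|)_+)$. Since $z^++z^-\ge|z^+-z^-|$ for $z\ge0$,

$$Q(z)\ge R(z^+-z^-)\quad(z\ge0),\qquad Q(\operatorname{lift}(\beta))=R(\beta). \tag{3}$$

The lift of a saddle solution has no entry in $(0,1)$. This lets us discard small coordinates at a threshold that does not involve the margin.

Let $z\ge0$ have support $\mathcal A$. For $u\in\mathbb R^{\mathcal A}$, put $Q_z(u)=Q(z\circ(\mathbf 1+u))$, with the coordinates outside $\mathcal A$ held at zero. A *scaled step* returns a vector $u$ with $\|u\|\le\frac12$ that satisfies one of the following:

- **(S1)** $\nabla Q_z(u)=0$.
- **(S2)** $\|u\|\ge\frac1{16}$ and $\nabla Q_z(u)=-\nu u$ for some $\nu>0$.

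By the KKT conditions, any minimizer of $Q_z$ on the ball of radius $\frac12$ qualifies. The objective of this subproblem is the loss plus a quadratic.

> **Algorithm 2 (margin-free solver).** Set $W=p\theta$, $L=\lceil\log_2(8NW)\rceil$ and $B=4NL$.
>
> 1. Compute the ridge fit $b=\arg\min_\beta f(\beta)+\frac12\|\beta\|^2$. Set $z=\operatorname{lift}(b)+W\mathbf 1$.
> 2. Repeat at most $1000B+1$ times:
>    - Take a scaled step $u$. In case (S1), set $\hat z=z\circ(\mathbf 1+u)$ and return $\hat\beta=\hat z^+-\hat z^-$.
>    - Otherwise round each $u_i$ toward zero to a multiple $w_i$ of $1/(10^4B)$, and set $z_i\leftarrow z_i/(1-w_i)$.
>    - Set every coordinate with $z_i<1/B$ to zero.
> 3. If nothing was returned, report that strong duality fails.

The subproblem is Dikin's (1967) affine scaling step. We then move to $z_i/(1-w_i)$ instead of $z_i(1+u_i)$, which makes a Burg entropy potential decrease by a constant at every step.

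## 4 Algorithm Analysis

### 4.1 Analysis of the First-Order Solver

**Theorem 4.1.** *Suppose that $\nabla f$ is $\kappa$-Lipschitz and $\rho>0$. Let $\bar\beta$ be the minimizer of (1), let $S$ be its support, and put $e_k=2^{-k}\|\bar\beta\|$. After $k$ rounds, that is, $k\lceil\sqrt{32\kappa/\rho}\rceil$ iterations, Algorithm 1 satisfies*

$$|\operatorname{supp}(\tilde\beta)\triangle S|\le4e_k^2 .$$

*If $e_k<\frac12$, then $\operatorname{sign}\tilde\beta=\operatorname{sign}\bar\beta$. If also $\kappa e_k\le\rho$, then*

$$P(\tilde\beta)-D(\tilde\alpha)\le\tfrac12(1+\kappa)^2e_k^2 .$$

Exact support recovery thus takes $O\big((1+\sqrt{\kappa/\rho})\log(2+\|\bar\beta\|)\big)$ iterations. If $\|\bar\beta\|_\infty\le2$, then $\lceil\log_4(16/\eta)\rceil$ rounds leave at most $\eta|S|$ errors. The next theorem shows that this last count is optimal up to a universal constant.

**Theorem 4.2.** *Let $\theta\ge1$, $0<\rho\le\frac13$, $\kappa\ge4096\rho$ and $0<\eta\le\frac1{10}$. Consider any randomized algorithm that knows these parameters and $y$, and outputs a set $\hat S$ after at most*

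$$\frac1{256}\sqrt{\kappa/\rho}\,\log_2(1/\eta)$$

*adaptively chosen products with $X$ or $X^\top$. There is a least squares instance with $\|X\|^2\le\kappa$, margin at least $\rho$, and $\|\bar\beta\|_\infty\le2$ on which $|\hat S\triangle S|>\eta|S|$ with probability at least $0.9$.*

The algorithm may perform unlimited computation between products. No linear span assumption is made.

### 4.2 Analysis of the Margin-Free Solver

**Theorem 4.3.** *For arbitrary differentiable convex losses, Algorithm 2 uses one ridge fit and $O(p\log(2p\theta))$ scaled steps.*

1. *If strong duality holds, it returns an exact minimizer $\hat\beta$ of $R$. Hence $\bar\alpha=\nabla\ell(X\hat\beta)$ and $\min P=R(\hat\beta)$. If some saddle solution vanishes on $T$, it is obtained by zeroing $\hat\beta_T$. In particular, $\hat\beta$ solves (1) whenever $\rho>0$.*
2. *If the losses are strictly convex, at most $2^d$ further linear systems suffice to decide strong duality and to find a saddle solution when one exists.*
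3. *For the square loss, the whole procedure takes*
$$O\big(np^2+p^4\log^2(2p\theta)+2^dp^2\big)$$
*arithmetic operations and comparisons. On rational input, all numbers have polynomial encoding length.*

The margin of Ren et al. ignores tied features outside the support. Part 1 covers that case as well.

We have $d=0$ for every response and all penalties when the columns are in general position in the sense of Tibshirani (2013). This holds almost surely when $X$ has a density. Indeed, the signed tied columns lie on a hyperplane that misses the origin, so any linear dependence among them is an affine dependence. By Theorem 2.2, the term $2^d$ cannot be replaced by a polynomial unless $\mathrm P=\mathrm{NP}$.

## 5 Discussion

### 5.1 Additional Remarks

**Scope of the lower bound.** Theorem 4.2 concerns guarantees expressed through $\kappa$, $\rho$ and $\eta$. Its instances have very large dimension, and their columns are not normalized. It does not exclude better dimension-dependent bounds, such as Theorem 4.3.

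**Cost of a step.** For non-quadratic losses, Theorem 4.3 counts exact subproblem solutions. We claim an arithmetic bound only for the square loss.

**Unknown margin.** Algorithm 1 uses $\rho$ only to schedule restarts. Without restarts, inequality (5) below gives the exact support after $\lceil6\|\bar\beta\|\sqrt{\kappa/\rho}\rceil$ iterations.

### 5.2 Comparisons

The closest first-order result is that of Liu et al. (2026), who combine quadratic growth with restarts for the cardinality-constrained relaxation. Their growth constants are shown to exist on compact sets. Theorem 2.3 gives an explicit global constant for (1), and Theorem 4.2 shows that the resulting rate is optimal. For convex penalties, identification bounds have been derived from strong convexity of the smooth term (Nutini et al., 2019) and from a dual ball (Ndiaye et al., 2020). Theorem 4.1 uses neither.

Our lower bound combines the tridiagonal chain of Nesterov (2004) with the truncated likelihood method of Simchowitz et al. (2018). The new step is to encode the chain in the support of a saddle solution. This gives $\sqrt{\kappa/\rho}$, although the problem on any fixed signed support has condition number at most $1+\kappa$.

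Fixing variables through a gap in their possible values is the idea behind Chubanov's (2012) algorithm for linear systems with a binary solution. Our reciprocal update is a Bregman extragradient correction in the spirit of Solodov and Svaiter (2000). Coarse spectral estimates were used for trust-region steps by Allamigeon et al. (2022).

When $\lambda_1=0$ and the Boolean relaxation has a unique minimizer that is binary, a margin-free bound can also be deduced from the lattice methods of Jiang (2022) and Jiang et al. (2024). That route uses $\tilde O(p^2)$ weighted ridge fits. Theorem 4.3 uses $\tilde O(p)$ scaled steps and allows both $\lambda_1>0$ and ties.

There is also recent progress on strongly polynomial algorithms. It includes separable quadratic programs with small constraint coefficients (Cui et al., 2026) and an $O(nm^2+m^{50})$ bound for linear programming (arXiv:2612.15390). We do not use these results. The content of Theorem 4.3 is its near-linear step count for arbitrary convex losses, and the exponent four for least squares.

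## 6 Conclusion

We have determined how the margin affects best subset selection under strong duality. The optimal dimension-free cost for matrix-vector algorithms grows as its inverse square root. Scaled steps remove the dependence for every differentiable convex loss. The remaining obstruction is linear dependence among tied features, and it is NP-hard to overcome.

# Appendix

Appendix A proves the duality results. Appendix B treats first-order complexity, and Appendix C analyzes Algorithm 2.

## A Proofs of Lemma 2.1, Theorem 2.2 and Theorem 2.3

**Proof of Lemma 2.1.** The function $f$ has an affine minorant. Hence $P$ and $R$ are coercive, and being lower semicontinuous they attain their minima.

By (2), the function $tb-g(b)$ always has a maximizer with $b=0$ or $|b|\ge1$, where $g=\varphi$. Since $g\le\varphi$, we get $g^*=\varphi^*$. With $t=-X^\top\alpha$, it follows that

$$R(\beta)-D(\alpha)=\big[\ell(X\beta)+\ell^*(\alpha)-\alpha^\top X\beta\big]+\sum_j\big[g(\beta_j)+g^*(t_j)-t_j\beta_j\big]. \tag{4}$$

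Every bracket is nonnegative. All vanish exactly when $\alpha=\nabla\ell(X\beta)$ and $t_j\in\partial g(\beta_j)$ for every $j$. A minimizer of $R$, paired with $\alpha=\nabla\ell(X\beta)$, satisfies these conditions. Thus $\min R=\max D$. Applying (4) to an arbitrary optimal pair gives the rest of part 1.

For part 2, note that $P\ge R$, with equality exactly when no $|\beta_j|$ lies in $(0,1)$. ∎

**Proof of Theorem 2.2.** A saddle solution with support $S$ and signs $s$ solves the nonsingular system

$$(X_S^\top X_S+I)\beta_S=X_S^\top y-(\theta-1)s_S .$$

Given $s$, we can solve this system and test the conditions of Lemma 2.1 in polynomial time. So the problem is in NP.

Exact cover by 3-sets is NP-complete even when every element lies in exactly three sets (Gonzalez, 1985). Let $A\in\{0,1\}^{p\times p}$ be the element-set incidence matrix of such an instance. Put

$$X=\frac12\begin{bmatrix}A\\ \mathbf 1^\top\end{bmatrix},\qquad y=\tfrac13X\mathbf 1+\begin{bmatrix}0\\2\theta\end{bmatrix}.$$

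The columns have unit norm. At $\hat\beta=\frac13\mathbf 1$ we have $X^\top(y-X\hat\beta)=\theta\mathbf 1$, so $\hat\beta$ minimizes $R$ by (2).

By Lemma 2.1, the minimizers of $R$ are the $\beta\in[0,1]^p$ with $X\beta=X\hat\beta$. This system is equivalent to $A\beta=\mathbf 1$, since its last equation follows by summing the others. The saddle solutions are therefore exactly the indicator vectors of exact covers.

Finally, suppose a polynomial-time algorithm solves (1) under strong duality. Run it on this instance for its time bound and test whether the output is an exact cover. This decides the cover problem. ∎

**Proof of Theorem 2.3.** The first inequality follows from Lemma 2.1. By convexity of $f$ and $\nabla f(\hat\beta)=-\bar t$,

$$R(\beta)-R(\hat\beta)\ge\sum_j\Delta_j,\qquad \Delta_j=g(\beta_j)-g(\hat\beta_j)-\bar t_j(\beta_j-\hat\beta_j)\ge0 .$$

Fix $j$ with $\rho_j>0$. Write $\beta_j=c+w$, where $c$ is the projection of $\beta_j$ onto $[-1,1]$. Then $g(\beta_j)=\theta|\beta_j|+\frac12w^2$.

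If $|\bar t_j|<\theta$, then $\hat\beta_j=0$ and

$$\Delta_j\ge\rho_j|\beta_j|+\tfrac12w^2\ge\tfrac{\rho_j}2(c^2+w^2)\ge\tfrac{\rho_j}4\beta_j^2 .$$

Otherwise, by symmetry, let $\bar t_j=\theta+e$ with $e\ge\rho_j$. Then $\hat\beta_j=1+e$. Using $0\le1-c\le2$,

$$\Delta_j=\theta(|\beta_j|-\beta_j)+\tfrac12(w-e)^2+e(1-c)\ge\tfrac{\rho_j}2\big[(w-e)^2+(1-c)^2\big]\ge\tfrac{\rho_j}4(\beta_j-\hat\beta_j)^2 .\qquad∎$$

## B First-Order Complexity

### B.1 Proof of Theorem 4.1

Theorem 4.4 of Beck and Teboulle (2009) states that $\tau$ FISTA iterations from $\beta$ produce a point $\beta'$ with $R(\beta')-\min R\le2\kappa\|\beta-\bar\beta\|^2/(\tau+1)^2$. Theorem 2.3 then gives

$$\|\beta'-\bar\beta\|^2\le\frac{8\kappa}{\rho(\tau+1)^2}\|\beta-\bar\beta\|^2. \tag{5}$$

Thus $\|\beta^k-\bar\beta\|\le e_k$. Every nonzero entry of $\bar\beta$ has magnitude at least one. So any $j$ with $\operatorname{sign}\tilde\beta_j\ne\operatorname{sign}\bar\beta_j$ satisfies $|\beta^k_j-\bar\beta_j|\ge\frac12$. This proves the claims about supports and signs.

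Now let $e_k<\frac12$ and $\kappa e_k\le\rho$. Then $\|\tilde\beta-\bar\beta\|\le e_k$, and $\tilde t=-\nabla f(\tilde\beta)$ satisfies $\|\tilde t-\bar t\|\le\kappa e_k\le\rho$. Hence $|\tilde t_j|\le\theta$ off $S$, and $\operatorname{sign}(\bar\beta_j)\tilde t_j\ge\theta$ on $S$. Identity (4), with $P$ and $\varphi$ in place of $R$ and $g$, yields

$$P(\tilde\beta)-D(\tilde\alpha)=\tfrac12\sum_{j\in S}\big(|\tilde t_j|-\theta+1-|\tilde\beta_j|\big)^2 .$$

Each summand vanishes at $(\bar t,\bar\beta)$, so the right side is at most $\frac12(1+\kappa)^2e_k^2$. ∎

### B.2 The Hard Instances

Set

$$J=\lfloor\tfrac18\sqrt{\kappa/\rho}\rfloor\ge8,\quad q=1-\tfrac1J,\quad K_1=\lfloor\tfrac J8\log_2\tfrac1\eta\rfloor,\quad K=K_1+J .$$

The budget in Theorem 4.2 is at most $K_1\le2K_1-1$. We let $m\to\infty$ through multiples of $2J^{2K}$. Asymptotic constants may depend on every parameter except $m$.

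**Hidden vectors.** Split the features into $K$ blocks, where block $i$ has size $mq^{2(i-1)}$. Pair the features within each block. Draw $s\in\{\pm1\}^p$ by giving each pair the signs $(1,-1)$ or $(-1,1)$, independently and uniformly. Let $S=\{j:s_j=1\}$.

Let $v_i$ be the restriction of $s$ to block $i$, scaled to unit length. With $V=[v_1,\dots,v_K]$ and $w=(q^{i-1})_{i\le K}$, we have $s=\sqrt m\,Vw$ and $V^\top\mathbf 1=0$.

Take $K+1$ blocks of $m$ rows. Let $u_i$ have independent uniform entries $\pm m^{-1/2}$ on row block $i$ and zeros elsewhere. Put $U=[u_1,\dots,u_{K+1}]$.

**The chain.** Let $C\in\mathbb R^{(K+1)\times K}$ have nonzero entries

$$C_{ii}=1\ \ (i\le K),\qquad C_{i+1,i}=-1\ \ (i<K),\qquad C_{K+1,K}=-\sqrt{1-q}.$$

Put $\zeta=(1-q)^2/q\ge J^{-2}$, and let $\mathbf e_1$ denote the first standard basis vector. Direct multiplication gives

$$\|C\|\le2,\qquad C^\top \mathbf e_1=\mathbf e_1,\qquad C^\top Cw=\mathbf e_1/q-\zeta w .$$

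Define

$$\chi=\tfrac12+\rho,\qquad b=\sqrt{2\rho/(\chi\zeta)},\qquad \gamma=\chi b\sqrt m/q,\qquad M=b\,UCV^\top .$$

Then $\|M\|\le2b\le4J\sqrt\rho\le\sqrt\kappa/2$, and

$$M\mathbf 1=0,\qquad M^\top(\gamma u_1-\chi Ms)=\chi b^2\zeta\,s=2\rho s. \tag{6}$$

**The data.** Let $Z$ be an independent standard Gaussian matrix, and let $\sigma=1/(\sqrt m\ln m)$. Set

$$Y=M+\sigma Z,\qquad X=\begin{bmatrix}Y\\ m^{-1}\mathbf 1^\top\end{bmatrix},\qquad y=\tfrac12X\mathbf 1+\begin{bmatrix}\gamma u_1\\ \theta m\end{bmatrix}.$$

**Lemma B.1.** *With probability $1-o(1)$, we have $\|X\|^2\le\kappa$, the margin is at least $\rho$, and the saddle solution has support $S$ and entries in $[0,2]$.*

*Proof.* Condition on $(U,s)$, and let $G=X^\top X$. With probability $1-o(1)$ we have $\|Z\|=O(\sqrt m)$. On this event $\|Y-M\|$ and $\|G-M^\top M\|$ are $O(1/\ln m)$. In particular, $\|X\|^2\le\kappa$ for large $m$.

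Let $\Pi$ be the coordinate projection onto $S$. The matrix $I+G\Pi$ has inverse $I-G\Pi(I+\Pi G\Pi)^{-1}\Pi$, whose norm is at most $1+\|G\|$. Define

$$h=(I+G\Pi)^{-1}\big(\gamma Y^\top u_1-\tfrac12Gs\big),\qquad\bar\beta=\Pi(\mathbf 1+h).$$

Since $\bar\beta-\frac12\mathbf 1=\frac12s+\Pi h$, we obtain

$$X^\top(y-X\bar\beta)=\theta\mathbf 1+h. \tag{7}$$

Put $r=h-2\rho s$. Using $\Pi s=\frac12(\mathbf 1+s)$,

$$(I+G\Pi)r=\gamma Y^\top u_1-G(\chi s+\rho\mathbf 1)-2\rho s .$$

By (6), the right side vanishes when $(Y,G)$ is replaced by $(M,M^\top M)$. Therefore $\|r\|=O(\sqrt m/\ln m)$.

To bound individual entries, split each feature block into its parts inside and outside $S$. This gives $2K$ cells of size $\Theta(m)$. Let $\mathcal O$ act orthogonally on each cell and fix that cell's all-ones vector. Then $M\mathcal O=M$, the map $\mathcal O$ fixes $s$ and $\mathbf 1$, and it commutes with $\Pi$. Replacing $Z$ by the equally distributed $Z\mathcal O$ replaces $r$ by $\mathcal O^\top r$.

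Now take $\mathcal O$ uniformly at random. On each cell, $\mathcal O^\top r$ is a constant vector plus a uniformly oriented vector orthogonal to the constants. Both have norm at most $\|r\|$. The spherical tail bound and a union bound give, with probability $1-o(1)$,

$$\|r\|_\infty=O\big(\|r\|\sqrt{\ln m/m}\big)=O(1/\sqrt{\ln m})<\rho .$$

Hence $h_j\in[\rho,3\rho]$ on $S$ and $h_j\in[-3\rho,-\rho]$ off $S$. Since $3\rho\le1\le\theta$, equations (2) and (7) show that $\bar\beta$ minimizes $R$ with margin at least $\rho$. Its nonzero entries lie in $[1,2]$, so it is the saddle solution. ∎

### B.3 Proof of Theorem 4.2

Fix the algorithm's random seed. All estimates below are uniform in the seed.

**The transcript.** Reveal $u_1$ to the algorithm. The last row of $X$ is known, and $y$ can be computed from $u_1$ and $Y\mathbf 1$. It therefore suffices to consider exactly $2K_1$ products with $Y$ or $Y^\top$. We may assume that the queries on each side are orthonormal.

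Write $a_k$ for the $k$th query. Let $M[a_k]$ denote $Ma_k$ or $M^\top a_k$, according to the side of the query, and use the same notation for other matrices. Let $\Pi_k$ project onto the orthogonal complement of the earlier queries on the opposite side. The only new information in the answer is $o_k=\Pi_kY[a_k]$.

Given $(U,s)$, this answer reveals linear functionals of $Z$ that are orthogonal to all those revealed earlier. So, conditionally on $(U,s)$ and the past,

$$o_k\sim\mathcal N(\Pi_kM[a_k],\sigma^2\Pi_k).$$

Let $\mathbb P$ be the resulting joint law of $(U,s)$ and the answers.

**A reference law.** List the independent vectors $u_1,v_1,u_2,\dots,v_K,u_{K+1}$ as $\xi_1,\dots,\xi_{2K+1}$. The matrix $M$ is a sum of $2K$ rank-one terms. The $l$th term joins $\xi_l$ and $\xi_{l+1}$, with a coefficient of magnitude at most $b$. Let $M_k$ be the sum of the first $k$ terms.

Define $\mathbb P_0$ like $\mathbb P$, but with $M_k$ in place of $M$ in the $k$th answer. Under $\mathbb P_0$, the history $(u_1,o_1,\dots,o_{k-1})$ is independent of $(\xi_l)_{l>k}$.

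**Change of measure.** Call query $k$ *good* if

$$\langle a_k,\xi_l\rangle^2\le(\ln m)^{3k}/m$$

for every $l>k$ such that $\xi_l$ is on the same side as $a_k$. Let $E_k$ be the event that the first $k$ queries are good. A good query satisfies

$$\sigma^{-2}\|(M-M_k)[a_k]\|^2\le(2Kb)^2(\ln m)^{3k+2}.$$

Let $\Lambda_k$ be the likelihood ratio of $\mathbb P$ to $\mathbb P_0$ through answer $k$. A Gaussian mean shift $v$ has a likelihood ratio with second moment $\exp(\|v\|^2/\sigma^2)$. Also, $E_k$ is determined by $(U,s,o_1,\dots,o_{k-1})$. Successive conditioning therefore gives

$$\mathbb E_0[\Lambda_k^2\mathbb 1_{E_k}]\le\exp\big(O((\ln m)^{3k+2})\big).$$

By Cauchy–Schwarz, every event $F$ determined by $(U,s,o_1,\dots,o_k)$ satisfies

$$\mathbb P(F\cap E_k)\le\exp\big(O((\ln m)^{3k+2})\big)\,\mathbb P_0(F)^{1/2}. \tag{8}$$

For a fixed unit vector $a$, each $\langle a,\xi_l\rangle$ is a Rademacher sum of variance $O(1/m)$. By independence and Hoeffding's inequality, query $k+1$ fails to be good with $\mathbb P_0$-probability $\exp(-\Omega((\ln m)^{3k+3}))$. Applying (8) for $k=0,\dots,2K_1-1$ gives $\mathbb P(E_{2K_1})=1-o(1)$.

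**The output.** Under $\mathbb P_0$, the set $\hat S$ is independent of $(v_i)_{i>K_1}$. Let $p'$ be the number of pairs in these blocks. Since $\frac14\le q^J\le e^{-1}$,

$$\frac{p'}{|S|}=\frac{q^{2K_1}(1-q^{2J})}{1-q^{2K}}\ge0.8\cdot4^{-2K_1/J}\ge0.8\sqrt\eta>2\eta .$$

Given $\hat S$, these pairs contribute independent errors in $[0,2]$, each with mean one. Hoeffding's inequality gives

$$\mathbb P_0\big(|\hat S\triangle S|\le\eta|S|\big)\le e^{-p'/8}=e^{-\Omega(m)}.$$

By (8), the same event has $\mathbb P$-probability $o(1)$.

Average over the seed and apply Lemma B.1. With probability $1-o(1)$, the instance has the required properties and the algorithm fails. For large $m$, some such instance has failure probability at least $0.9$. ∎

## C Analysis of Algorithm 2

**Lemma C.1.** *Under strong duality, Algorithm 2 returns a minimizer of $R$.*

*Proof.* Fix a saddle solution $\bar\beta$. Let $\bar z=\operatorname{lift}(\bar\beta)$ and $I=\operatorname{supp}\bar z$. By (3), $\bar z$ minimizes $Q$ on the orthant. Also $\bar z_i\ge1$ for $i\in I$.

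**Initialization.** We have $\nabla f(b)=-b$ and $\nabla f(\bar\beta)=-\bar t$. Monotonicity of $\nabla f$ gives

$$\|b-\bar\beta\|^2\le(\bar t-\bar\beta)^\top(b-\bar\beta).$$

By (2), $|\bar t_j-\bar\beta_j|\le\theta$, so $\|b-\bar\beta\|\le\theta\sqrt p\le W$. Each coordinate of the lift is 1-Lipschitz. The initial point therefore satisfies $\bar z\le z\le\bar z+2W\mathbf 1$ and $z\ge W\mathbf 1$.

**The potential.** For $i\in\mathcal A$ put $r_i=\bar z_i/z_i$, and define

$$\Phi=\sum_{i\in I}(r_i-\ln r_i)+\sum_{i\in\mathcal A\setminus I}\ln(2Bz_i).$$

Initially $r_i\in[1/(3W),1]$ on $I$, and $z_i\le2W$ off $I$. So each term is at most $\ln(4BW)$. Since $4BW\le2L\cdot2^L\le4^L$, we get $\Phi\le2NL=B/2$.

We show by induction that, at the start of each iteration,

$$I\subseteq\mathcal A,\qquad z_i\ge1/B\ \ (i\in\mathcal A),\qquad\Phi\le B/2. \tag{9}$$

Under (9), all terms of $\Phi$ are nonnegative. Since $r-\ln r\ge r/2$, we also have $\sum_ir_i\le B$.

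**Progress in case (S2).** The point $z\circ(\mathbf 1+u)$ is nonnegative, so $Q_z(u)\ge Q(\bar z)=Q_z(r-\mathbf 1)$. By convexity,

$$0\ge\nabla Q_z(u)^\top(r-\mathbf 1-u)=-\nu\,u^\top(r-\mathbf 1-u).$$

Hence

$$\sum_ir_iu_i\ge\sum_i(u_i+u_i^2). \tag{10}$$

The update $z_i\leftarrow z_i/(1-w_i)$ changes $\Phi$ by exactly

$$\psi(w)=-\sum_{i\in\mathcal A}\big[r_iw_i+\ln(1-w_i)\big].$$

For $|v|\le\frac12$ we have $-\ln(1-v)\le v+\frac45v^2$. Together with (10), this gives $\psi(u)\le-\|u\|^2/5\le-1/1280$. On the cube $[-\frac12,\frac12]^{\mathcal A}$ we have $|\partial_i\psi|\le r_i+2$. Consequently,

$$\psi(w)\le-\frac1{1280}+\frac{B+2N}{10^4B}<-\frac1{2000}.$$

**Safe deletion.** After the update, $z_i\ge2/(3B)$ on $\mathcal A$, so all terms of $\Phi$ remain nonnegative. For $i\in I$ this implies $r_i\le2\Phi\le B$, and hence $z_i\ge\bar z_i/B\ge1/B$. No index of $I$ is deleted. Deleting other indices only removes nonnegative terms from $\Phi$. This proves (9).

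**Termination.** Since $\Phi\ge0$, there are at most $1000B$ steps of type (S2). The algorithm thus reaches case (S1). Then $\hat z\ge0$ minimizes $Q$ over all vectors supported in $\mathcal A$, and these include $\bar z$. By (3),

$$R(\hat\beta)\le Q(\hat z)\le Q(\bar z)=\min R.\qquad∎$$

**Lemma C.2.** *Suppose $Q_z(u)=\frac12u^\top Hu+h^\top u+\text{const}$, where $H\succeq0$ has order at most $N$. Then a scaled step can be computed with $O(N^3\log N)$ arithmetic operations and comparisons, on numbers of polynomial encoding length.*

*Proof.* Let $h_0$ be the projection of $h$ onto $\ker H$. If $h_0=0$ and $\|H^\dagger h\|\le\frac12$, then $-H^\dagger h$ satisfies (S1).

Otherwise put $u(\nu)=-(H+\nu I)^{-1}h$ and $\omega(\nu)=\|u(\nu)\|$. The function $\omega$ is nonincreasing, $\nu\omega(\nu)$ is nondecreasing, and $\omega(0+)>\frac12$. We need $\nu>0$ with $\omega(\nu)\in[\frac1{16},\frac12]$.

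**A grid.** Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $H$. Let $c_i$ be their elementary symmetric functions, which are read from the characteristic polynomial. For $i\le\operatorname{rank}H$,

$$\sigma_i/N\le c_i/c_{i-1}\le N\sigma_i .$$

For the upper bound, remove the largest index from each $i$-subset. For the lower bound, add to each $(i-1)$-subset a missing index that is at most $i$; each $i$-subset arises at most $i$ times.

Let $\Gamma$ consist of the numbers $2^jc_i/c_{i-1}$ with $i\le\operatorname{rank}H$ and $|j|\le\lceil\log_2N\rceil+1$. Add the number $2\|h\|_1$, and also $\|h_0\|_\infty$ if $h_0\ne0$. Every positive eigenvalue lies in an interval $[\gamma,2\gamma]$ with both endpoints in $\Gamma$.

At $\max\Gamma$ we have $\omega\le\frac12$. At $\min\Gamma$ we have $\omega\ge1$ if $h_0\neq0$, and $\omega\ge\omega(0+)/2>\frac14$ otherwise. Bisection on the sorted grid uses $O(\log N)$ linear systems. It either finds a suitable $\nu$, or finds neighbors $\nu_-<\nu_+$ with

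$$\omega(\nu_-)>\tfrac12,\qquad\omega(\nu_+)<\tfrac1{16}.$$

**Crossing a spectral gap.** In the second case $\nu_+>8\nu_-$, so no eigenvalue lies in $(\nu_-,\nu_+)$. Let $c=\nu_-\omega(\nu_-)$ and choose $\nu\in[5c,10c]$. Such a value is found by doubling $5\nu_-\|u(\nu_-)\|_\infty$ at most $O(\log N)$ times and comparing squares.

Since $\nu>\nu_-$, we have $\omega(\nu)\ge c/\nu\ge\frac1{10}$. The component of $u(\nu)$ on eigenvalues at most $\nu_-$ has norm at most $2c/\nu\le\frac25$. The component on eigenvalues at least $\nu_+$ has norm at most $2\omega(\nu_+)<\frac18$. These components are orthogonal, so $\omega(\nu)^2\le\frac4{25}+\frac1{64}<\frac14$. Thus $u(\nu)$ satisfies (S2).

**Cost.** The characteristic polynomial takes $O(N^3)$ operations by Krylov's method. One builds a basis from chains $\mathbf e_j,H\mathbf e_j,H^2\mathbf e_j,\dots$, in which $H$ is block triangular with companion blocks. These vectors have polynomial encoding length. Gaussian elimination preserves polynomial length (Edmonds, 1967), and so does the formation of $\Gamma$ and $\nu$. ∎

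**Proof of Theorem 4.3.** The number of steps is at most $1000B+1=O(p\log(2p\theta))$.

*Part 1.* Lemmas C.1 and 2.1 give $\hat\beta$, $\bar\alpha$ and $\min P$. By (2), the condition $\bar t_j\in\partial g(\beta_j)$ determines $\beta_j$ for every $j\notin T$. All minimizers of $R$ therefore agree off $T$, which proves the remaining claims.

*Part 2.* Test whether the output satisfies $-\partial_jf(\hat\beta)\in\partial g(\hat\beta_j)$ for all $j$. If there is no output or the test fails, strong duality fails by Lemma C.1. Otherwise $\hat\beta$ minimizes $R$, and we know $\bar t$ and $T$.

Strict convexity makes $\nabla\ell$ injective. By Lemma 2.1, the saddle solutions are exactly the vectors with

$$\beta_{T^c}=\hat\beta_{T^c},\qquad X_T\beta_T=X_T\hat\beta_T,\qquad\beta_j\in\{0,\operatorname{sign}\bar t_j\}\quad(j\in T).$$

Choose a column basis of $X_T$. Each of the $2^d$ assignments to the other tied coordinates determines the basic coordinates, which we then test.

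*Part 3.* Forming $X^\top X$ and $X^\top y$ costs $O(np^2)$, and the ridge fit costs $O(p^3)$. Each of the $O(B)$ iterations costs $O(N^3\log N)$ by Lemma C.2, plus $O(N\log B)$ for rounding by bisection. After one elimination on $X_T^\top X_T$, each assignment in part 2 costs $O(p^2)$. These terms sum to the stated bound.

For rational input, all computations take place in $\mathbb Q(\sqrt{\lambda_0/\lambda_2})$. Each operation or comparison there costs $O(1)$ rational operations. Every nonzero $z_i$ is its initial value times $O(B)$ rational factors of $O(\log B)$ bits each. The input to every scaled step therefore has polynomial encoding length, and Lemma C.2 completes the proof. ∎
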